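# What does it cost to correct for personal rating scales? Sharp efficiency bounds for the Wasserstein rating estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raban's rating estimator transports each user's ratings to a Wasserstein barycenter before averaging them. When users rate only $M$ items, this removes some signal along with the personal scale. We ask how much less efficient than the plain average the estimator can be at ordering the items. For affine scales and arbitrary noise, we prove a sharp lower bound on the efficiency in terms of the concordance statistic $W_{\rm scale}$, with equality exactly for cosine noise. The worst-case loss is $(\log M+O(1))/M$. For arbitrary increasing scales, the worst-case loss is exactly $1/(M+1)$ under logistic noise, $(\log M)^{8/z^2+o(1)}/M$ under Gaussian noise, and of order $1/\log M$ under Gumbel noise. Here $z$ is the first positive zero of the Bessel function $J_1$, which enters through the sharp Nash inequality. No scoring rule fixed in advance has comparable guarantees.

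*2020 Mathematics Subject Classification.* 62G20 (Primary); 62G10, 62G30, 62F07, 49Q22 (Secondary).

## 1 Introduction

People use numerical rating scales in different ways. Raban [Rab24] proposed to correct for this by moving each user's ratings to the Wasserstein barycenter of the users' rating distributions. He proved that the resulting estimator is consistent for a consensus score, and that the average in general is not.

Often both methods aim at the same ordering of the items, and what matters is how many users each needs to find it. Here the correction has a cost. The distribution of finitely many ratings reflects the user's scale, but it also records how far apart the user found the items. The estimator removes both.

**Example 1.** With two items, the rating estimator orders them by majority vote. If all users share a linear scale and the noise is Gaussian, we are comparing the sign test with the $t$-test. The average then needs only $2/\pi$ as many users.

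We ask how large this cost can be with $M$ items when the scales are unknown. We measure it by the Pitman efficiency, denoted $\mathrm{eff}$: the average needs $\mathrm{eff}\cdot n$ users to order close items as well as the rating estimator does with $n$ users.

**Our contributions.** Our first contribution is to determine the worst-case loss in four standard models. Throughout, $z=3.8317\ldots$ is the first positive zero of $J_1$, so that $8/z^2=0.5448\ldots$

| Rating scales | Noise | Supremum of $1-\mathrm{eff}$ |
|---|---|---|
| affine | arbitrary | $(\log M+O(1))/M$ |
| arbitrary increasing | logistic | $1/(M+1)$ |
| arbitrary increasing | Gaussian (Thurstone) | $(\log M)^{8/z^2+o(1)}/M$ |
| arbitrary increasing | Gumbel (Plackett–Luce) | $\Theta(1/\log M)$ |

Our second contribution is an operational meaning for the statistic $W_{\rm scale}$, which [Rab24] introduced to describe agreement between scales. For affine scales, the efficiency is at least $\kappa_M^2/W_{\rm scale}$ in the large-sample limit, with an explicit constant $\kappa_M$ that is optimal for every $M$. The data can therefore certify that the correction is worthwhile.

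Our third contribution is a separation between the barycenter and all predetermined scales. There are two noise laws for which the rating estimator has worst-case efficiency tending to $1$, while every fixed scoring rule has worst-case efficiency at most $\pi^2/12+o(1)$ for one of them.

**Related work.** Section 8.3 of [Rab24] compares the estimation errors of the two methods in the affine model, informally and by simulation. It gives no worst-case guarantee. The rescaling step is known in genomics as quantile normalization [BIAS03], and expected order statistics appear as voting scores in [ABF11]. Other comparisons of cardinal and ordinal data are made in [SBB+14, WS18].

The closest results concern rank tests for randomized blocks. Van Elteren and Noether [vEN59] computed the efficiency of the test based on Kendall's $W$. With the bound of Hodges and Lehmann [HL56], their formula gives the worst case $0.864\,M/(M+1)$. Sen [Sen68] treated general fixed scores, and our Theorem 2.1 is a routine extension of that calculation. The Chernoff–Savage theorem [CS58] and its descendants [HSV13, DBS21] rank a sample of growing size, so the cost of a short list is absent there. We know of no earlier bounds for barycentric scores with finitely many items.

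Our tools include Derriennic's diagonalization of the Bernstein–Durrmeyer operator [Der81] and the argument of Carlen and Loss [CL93] for the sharp Nash inequality. The proof of Theorem 4.1 is in the spirit of Gastwirth and Wolff [GW68].

**Definition of the estimators.** Let $r_{k,j}$ be the rating of item $j$ by user $k$, with no ties within a user. Let $\mathrm{rk}(k,j)$ be its rank among $r_{k,(1)}<\dots<r_{k,(M)}$. The barycenter is uniform on the points $\hat a_i:=\frac1n\sum_k r_{k,(i)}$. The average and the primitive rating are
$$A(j):=\frac1n\sum_{k=1}^n r_{k,j},\qquad R_0(j):=\frac1n\sum_{k=1}^n\hat a_{\mathrm{rk}(k,j)}.$$
The rating estimator $R$ is an increasing rescaling of $R_0$, so it reports the same order. Let $\Pi$ be the projection that subtracts from a vector the mean of its coordinates. The concordance statistics of [Rab24] are
$$W_{\rm scale}=\frac{|\Pi\hat a|^2}{\frac1n\sum_k|\Pi r_k|^2},\qquad W_{\rm ratings}=\frac{|\Pi R_0|^2}{\frac1n\sum_k|\Pi r_k|^2}.$$

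**Outline.** Section 2 defines the model, and Section 3 collects facts about order statistics. Sections 4 and 5 treat affine and arbitrary scales. Section 6 allows incomplete data, Section 7 discusses scoring rules and Kendall's $W$, and Section 8 gives numerical values. Proofs are in the appendix.

## 2 A framework for comparing aggregate ratings

### 2.1 Setup

There are $M\ge2$ items with qualities $\theta_1,\dots,\theta_M$. User $k$ perceives each quality with noise and reports it on a personal scale:
$$r_{k,j}=\phi_k(\theta_j+\varepsilon_{k,j}).$$
Because of the noise, users disagree on order as well as on scale. We always assume the following.

- **(B1). (Noise):** The $\varepsilon_{k,j}$ are iid with CDF $F$, bounded density $f$ and finite variance.
- **(B2). (Scales):** The $\phi_k$ are iid Lipschitz functions, independent of the noise, with $\phi_k'>0$ a.e. Both $\phi_1(0)$ and the Lipschitz constant of $\phi_1$ are square integrable.

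These assumptions exclude ties, so our results do not cover coarse star ratings.

### 2.2 Efficiency and scale concordance

Let $\bar\phi:=\mathbb E\phi_1$, and let $\varepsilon_{(1)}<\dots<\varepsilon_{(M)}$ be an ordered noise sample. Put $a_i:=\mathbb E\bar\phi(\varepsilon_{(i)})$ and, for $1\le i<M$,
$$s_i:=a_{i+1}-a_i,\qquad B_i:=i(M-i)\binom Mi\int F^{i-1}(1-F)^{M-i-1}f^2.$$
Define
$$d_A:=\mathbb E\bar\phi'(\varepsilon),\quad v_A:=\mathbb E\operatorname{Var}(\phi_1(\varepsilon)\mid\phi_1),\quad d_R:=\frac{\sum_i s_iB_i}{M-1},\quad v_R:=\frac{|\Pi a|^2}{M-1}.$$

**Theorem 2.1.** *Let $\theta=h/\sqrt n$ with $\sum_jh_j=0$. As $n\to\infty$,*
$$\sqrt n\,\Pi A\Rightarrow N(d_Ah,v_A\Pi),\qquad \sqrt n\,\Pi R_0\Rightarrow N(d_Rh,v_R\Pi),$$
*and $W_{\rm scale}\to w:=v_R/v_A$ in probability.*

Accordingly, we set
$$\mathrm{eff}:=\frac{d_R^2/v_R}{d_A^2/v_A}=\frac{(d_R/d_A)^2}{w}.\tag{1}$$
For the same qualities $\theta$, the order reported by $R$ from $n$ users and the order reported by $A$ from $\lfloor\mathrm{eff}\cdot n\rfloor$ users have the same limiting law. All asymptotics in $M$ below concern the quantity (1).

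## 3 Order statistics and Legendre polynomials

Let $U$ be uniform on $(0,1)$, and let $U_{(1)}<\dots<U_{(M)}$ be an ordered uniform sample. On $L^2(0,1)$, define
$$C(g,q):=\operatorname{Cov}(g(U),q(U)),\qquad D(g,q):=\frac1M\sum_{i=1}^M\operatorname{Cov}(g(U_{(i)}),q(U_{(i)})),\qquad K:=C-D.$$
Thus $K(g,q)$ is the covariance of $\mathbb Eg(U_{(i)})$ and $\mathbb Eq(U_{(i)})$ over a uniform index $i$. It is the part of $C$ retained by the ranks. All three forms are positive semidefinite, and $D(g,q)\ge0$ if $g$ and $q$ are nondecreasing. We write $C(g)$ for $C(g,g)$, and likewise for $D$ and $K$.

Let $\hat g_r$ be the coefficients of $g$ in the orthonormal Legendre basis of $L^2(0,1)$. The basis polynomial of degree $r$ is bounded by $\sqrt{2r+1}$. For absolutely continuous $g$,
$$\mathcal E(g):=\int_0^1u(1-u)g'(u)^2\,du=\sum_r r(r+1)\hat g_r^2.$$
Up to centering, $K$ is the quadratic form of the Bernstein–Durrmeyer operator of degree $M-1$, whose spectrum is known.

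**Lemma 3.1** ([Der81]). *We have $K(g,q)=\sum_{r\ge1}\lambda_r\hat g_r\hat q_r$, where $\lambda_r=\prod_{l=1}^r\frac{M-l}{M+l}$.*

For $0<v<1/2$, let $P_v$ be the following orthogonal projection. On each of $(0,v)$ and $(1-v,1)$, it subtracts from $g$ the mean of $g$ over that interval. Elsewhere $P_vg=0$.

**Lemma 3.2.** *For $g\in L^2(0,1)$:*

*(a) $K(g)\le\frac{M-1}{M+1}C(g)$.*

*(b) $\sum_r\frac{r(r+1)}{M+r(r+1)}\hat g_r^2\le D(g)$, and $D(g)\le\mathcal E(g)/M$ if $g$ is absolutely continuous.*

*(c) $K(g)\le M\|g\|_1^2$ and $D(g)\ge\|g\|_2^2-M\|g\|_1^2$.*

*(d) $\|P_vg\|_2^2\le\big(1+\frac{4Mv}{z^2(1-v)}\big)D(g)$.*

To apply this to ratings, take $g=\bar\phi\circ F^{-1}$. Then
$$v_R=\tfrac M{M-1}K(g),\qquad v_A\ge C(g),\qquad w\le\tfrac M{M+1}.\tag{2}$$
The second relation is Jensen's inequality, with equality for a deterministic scale. The third follows from Lemma 3.2(a).

**Lemma 3.3.** *Let $f$ be positive and log-concave with finite Fisher information. Put $I:=f\circ F^{-1}$ and $\psi:=-I'$, which is nondecreasing. For $g=\bar\phi\circ F^{-1}$,*
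$$B_i=\sum_{l>i}\mathbb E\psi(U_{(l)}),\qquad d_A=C(g,\psi)=\int I\,dg,\qquad d_R=\tfrac M{M-1}K(g,\psi).$$
*The infimum of $\mathrm{eff}$ over all laws of $\phi_1$ equals $\frac M{M-1}\inf_gQ(g)$, where*
$$Q(g):=\frac{K(g,\psi)^2\,C(g)}{K(g)\,C(g,\psi)^2}$$
*and $g$ ranges over the nonconstant nondecreasing functions in $L^2$. Restricting to Lipschitz $g$ does not change the infimum.*

## 4 Efficiency with affine rating scales

We begin with the "quality plus noise" model of [Rab24], in which $\phi_k(t)=\mu_k+\sigma_kt$ with $\sigma_k>0$. Define
$$c_i:=\frac{i\,\Gamma(i+\frac12)^2}{\Gamma(i+1)^2},\qquad \kappa_M:=\frac1{M-1}\sum_{i=1}^{M-1}c_ic_{M-i}.$$

**Theorem 4.1** (Sharp bound for affine scales). *For affine scales and every noise law,*
$$\mathrm{eff}\ \ge\ \frac{\kappa_M^2}{w}\ \ge\ \frac{M+1}{M}\,\kappa_M^2\,\frac{\mathbb E\sigma_1^2}{(\mathbb E\sigma_1)^2}.$$
*For each $M\ge2$, the first inequality is an equality if and only if, up to location and scale, $f(t)=\frac12\cos t$ on $[-\pi/2,\pi/2]$. Over all noise laws and affine scales,*
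$$\inf\mathrm{eff}=1-\frac{\log M}{M}+O\Big(\frac1M\Big).$$

In particular, the rating estimator is more efficient than the average whenever the limit of $W_{\rm scale}$ is below $\kappa_M^2$, whatever the noise.

## 5 Efficiency with arbitrary rating scales

We now fix the noise and let the scales vary freely. Define the worst-case loss
$$L_M:=1-\inf\{\mathrm{eff}:\text{the law of }\phi_1\text{ satisfies (B2)}\}.$$
The proof of Lemma 3.3 shows that, for the noise laws below, requiring ratings to lie in $[0,1]$ does not change $L_M$.

**Theorem 5.1** (Worst-case loss over all scales).

*(a) For logistic noise, $\mathrm{eff}=\frac{M^2}{(M+1)^2w}$ for every law of the scales, and $L_M=\frac1{M+1}$.*

*(b) For Gaussian noise, $L_M=(\log M)^{8/z^2+o(1)}/M$.*

*(c) For Gumbel noise, $F(t)=\exp(-e^{-t})$, we have $L_M=\Theta(1/\log M)$.*

**Remark 5.2.** In (b), one might expect the linear scale to be the worst, since the average is then the maximum likelihood estimator. By (7) below, its loss is only $(1+o(1))\log\log M/M$. The nearly worst scales that we construct are almost flat, except in tails of probability $(\log M)^{-8/z^2+o(1)}$. In one tail they follow the extremal function of the two-dimensional Nash inequality.

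Some restriction on the scales or on the noise is necessary.

**Example 2.** Take the asymmetric Laplace law with $I(u)=\min\{u/b,(1-u)/(1-b)\}$. The function $g=-\mathbf 1_{(0,b)}$ is an affine function of $\psi$. Hence $Q(g)=K(g)/C(g)\le Mb/(1-b)$, by Lemma 3.2(c). Letting $b\to0$ shows that the infimum of $\mathrm{eff}$ over both scales and noise is $0$.

## 6 Efficiency with incomplete user data

Suppose each user independently rates a uniformly random set of $m\ge2$ items. As in Section 6 of [Rab24], ranks and the barycenter are computed from the observed ratings. Each item is averaged over the users who rated it, and we order the items by $R_0$. Let $\mathrm{eff}_m$ denote (1) for $m$ items, and let $v_0:=\operatorname{Var}(\mathbb E[\phi_1(\varepsilon)\mid\phi_1])$.

**Theorem 6.1.** *In this design, the efficiency of $R_0$ relative to $A$ is*
$$\mathrm{eff}_m\cdot\frac{M(m-1)}{m(M-1)}\Big(1+\frac{M-m}{M-1}\,\frac{v_0}{v_A}\Big)\ \ge\ \Big(1-\frac1m\Big)\mathrm{eff}_m.$$

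So the guarantees of Sections 4 and 5 hold with $m$ in place of $M$, up to a factor $1-1/m$, however many items there are.

## 7 Scoring rules and Kendall's W

Kendall's $W$ gives Friedman's test of equal qualities. Its generalization also gives a test, and our bounds apply to its power.

**Proposition 7.1.** *In the setting of Theorem 2.1, $n(M-1)W_{\rm ratings}/W_{\rm scale}$ converges in law to a $\chi^2_{M-1}$ variable with noncentrality $|h|^2d_R^2/v_R$. The resulting test has Pitman efficiency $\mathrm{eff}$ relative to the two-way analysis of variance $F$-test.*

A *fixed scoring rule* replaces $\hat a$ by a nonconstant vector $\alpha\in\mathbb R^M$ chosen in advance. Examples are the Borda count and normal scores. Such a rule can be tuned to one known noise law, but it cannot match the barycenter across noise laws.

**Proposition 7.2.** *Let the noise range over the Gumbel law and its reflection, and let the scales be arbitrary. The worst-case efficiency relative to $A$ is $1-\Theta(1/\log M)$ for the rating estimator. For every fixed scoring rule, it is at most $\frac M{M-1}\cdot\frac{\pi^2}{12}$.*

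## 8 Numerical values

The table evaluates the formulas of Theorem 4.1. Its last row is the classical worst case for the Borda count and Kendall's $W$ in the same model.

| $M$ | 2 | 3 | 5 | 10 | 20 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Threshold $\kappa_M^2$ for $W_{\rm scale}$ | 0.381 | 0.482 | 0.602 | 0.737 | 0.835 | 1 |
| Guarantee $\frac{M+1}M\kappa_M^2$ | 0.571 | 0.642 | 0.722 | 0.810 | 0.876 | 1 |
| $0.864\,M/(M+1)$ | 0.576 | 0.648 | 0.720 | 0.785 | 0.823 | 0.864 |

The simulation in [Rab24] takes $\sigma_1$ uniform on $(0.25,1.75)$, so $\mathbb E\sigma_1^2/(\mathbb E\sigma_1)^2=1.1875$. With these slopes and 20 items, $\mathrm{eff}>1.04$ for every noise law. Parts (b) and (c) of Theorem 5.1 are asymptotic, and we have not optimized their constants.

## Appendix A. Proof of Theorem 2.1 and Theorem 6.1

We treat the incomplete design, which contains the case $m=M$. In this appendix, $a$, $B_i$, $d_R$ and $v_R$ are defined with $m$ in place of $M$. Let $S_k$ be the set rated by user $k$. For $\alpha\in\mathbb R^m$ with coordinate mean $\bar\alpha$, put
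$$T_k(\alpha)_j:=\mathbf 1_{\{j\in S_k\}}(\alpha_{\mathrm{rk}(k,j)}-\bar\alpha),\qquad d(\alpha):=\frac{\sum_i(\alpha_{i+1}-\alpha_i)B_i}{m-1},\qquad v(\alpha):=\frac{|\Pi\alpha|^2}{m-1}.$$
At $\theta=0$, the vector $T_k(\alpha)$ is exchangeable, sums to zero, and has squared norm $(m-1)v(\alpha)$. It therefore has mean zero and covariance $\frac{m-1}{M-1}v(\alpha)\Pi$.

Given $S_k=S\ni j$,
$$\mathbb P(\mathrm{rk}(k,j)>i)=\int f(t)\,p\big((F(t+\theta_j-\theta_l))_{l\in S\setminus\{j\}}\big)\,dt.$$
Here the polynomial $p$ gives the probability that at least $i$ of $m-1$ independent events occur. Each partial derivative of $p$ at $(u,\dots,u)$ equals $\binom{m-2}{i-1}u^{i-1}(1-u)^{m-1-i}$. Since $F$ is Lipschitz, we may differentiate under the integral. The derivative at $\theta=0$ in direction $h$ is $\frac{B_i}{m-1}(h_j-\bar h_S)$, where $\bar h_S$ is the mean of $h$ over $S$. Also,
$$\mathbb E\big[\mathbf 1_{\{j\in S_k\}}(h_j-\bar h_{S_k})\big]=\tfrac{m-1}{M-1}h_j.$$
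Hence $\sqrt n\,\mathbb ET_k(\alpha)\to\frac{m-1}{M-1}d(\alpha)h$.

Use the same noise, scales and sets for every $\theta$. As $\theta\to0$, the vector $T_k(\alpha)$ converges in $L^2$ to its value at $0$. The central limit theorem at $\theta=0$ thus gives
$$n^{-1/2}\sum_kT_k(\alpha)\Rightarrow N\Big(\tfrac{m-1}{M-1}d(\alpha)h,\ \tfrac{m-1}{M-1}v(\alpha)\Pi\Big).\tag{3}$$
The left side is linear in $\alpha$ with tight coefficients, and $\hat a\to a$ in probability. So substituting $\alpha=\hat a$ gives the same limit as $\alpha=a$. Each item has $(m/M+o_{\mathbb P}(1))n$ raters. Consequently, the limit of $\sqrt n\,\Pi R_0$ is $M/m$ times the limit in (3) for $\alpha=a$.

For the average, apply the same argument to $\mathbf 1_{\{j\in S_k\}}(r_{k,j}-\mathbb E\phi_1(\varepsilon))$. Its mean has derivative $\frac mMd_Ah_j$. At $\theta=0$, its variances are $\frac mM(v_A+v_0)$ and its covariances are $\frac{m(m-1)}{M(M-1)}v_0$. Therefore
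$$\sqrt n\,\Pi A\Rightarrow N\Big(d_Ah,\ \tfrac Mm\big(v_A+\tfrac{M-m}{M-1}v_0\big)\Pi\Big).$$
Comparing the ratios of squared drift to variance proves Theorem 6.1. When $m=M$, the law of large numbers gives $\frac1n\sum_k|\Pi r_k|^2\to(M-1)v_A$, which completes Theorem 2.1. ∎

## Appendix B. Proof of Lemma 3.2 and Lemma 3.3

*Proof of Lemma 3.2.* Part (a) holds because $\lambda_r\le\lambda_1$. For (b), note that $\lambda_r=0$ when $r\ge M$. When $r<M$,
$$1-\lambda_r\le\sum_{l\le r}\frac{2l}{M+l}\le\frac{r(r+1)}M,\qquad \frac1{\lambda_r}=\prod_{l\le r}\Big(1+\frac{2l}{M-l}\Big)\ge1+\frac{r(r+1)}M.$$
Part (c) follows from
$$K(g)\le\|g\|_2^2-D(g)=\frac1M\sum_i(\mathbb Eg(U_{(i)}))^2\le M\|g\|_1^2.$$

For (d), recall that the first nonzero radial Neumann eigenvalue of the unit disc is $z^2$. In terms of the squared radius $s$, this says
$$\int_0^1\Big(q-\int_0^1q\Big)^2ds\le\frac4{z^2}\int_0^1s\,q'(s)^2\,ds,$$
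with equality for $q(s)=J_0(z\sqrt s)$. Rescaling to the two end intervals gives $\|P_vq\|_2^2\le\Lambda\mathcal E(q)$, where $\Lambda:=\frac{4v}{z^2(1-v)}$.

By continuity, we may assume that $g$ is a polynomial. Define $q$ by $\hat q_r=\frac M{M+r(r+1)}\hat g_r$. Then $\mathcal E(q)/M+\|g-q\|_2^2$ equals the sum in (b), so it is at most $D(g)$. By Cauchy–Schwarz,
$$\|P_vg\|_2\le\sqrt{\Lambda\mathcal E(q)}+\|g-q\|_2\le\sqrt{(1+\Lambda M)D(g)}.\qquad∎$$

*Proof of Lemma 3.3.* Since $I(0)=I(1)=0$, we have $\int\psi=0$ and $C(\mathbf 1_{(u,1)},\psi)=I(u)$. Thus $C(g,\psi)=\int I\,dg=d_A$. Integration by parts gives
$$\sum_{l>i}\mathbb E\psi(U_{(l)})=M\int_0^1\psi(u)\,\mathbb P(\mathrm{Bin}(M-1,u)\ge i)\,du=B_i.$$
Summation by parts then gives $K(g,\psi)=\frac1M\sum_is_iB_i$. By (2), $\mathrm{eff}\ge\frac M{M-1}Q(g)$, with equality for a deterministic scale.

The denominator of $Q$ is positive at every nonconstant nondecreasing $g$, so $Q$ is $L^2$-continuous there. Such a $g$ is an $L^2$-limit of Lipschitz functions $q$ with $q'>0$ a.e. Each $q\circ F$ is a bounded deterministic scale satisfying (B2). ∎

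## Appendix C. Proof of Theorem 4.1

Here $d_A=\mathbb E\sigma_1$, and the formula for expected spacings gives $s_i=d_A\binom Mi\int F^i(1-F)^{M-i}$. By Cauchy–Schwarz,
$$\frac{s_iB_i}{d_A}\ge i(M-i)\binom Mi^2\Big(\int F^{i-1/2}(1-F)^{M-i-1/2}f\Big)^2=c_ic_{M-i},$$
because the integral equals $\Gamma(i+\frac12)\Gamma(M-i+\frac12)/M!$. Summing over $i$ gives $d_R/d_A\ge\kappa_M$, which is the first inequality.

For each $i$, equality holds exactly when $f$ is proportional to $\sqrt{F(1-F)}$ a.e. on $\{0<F<1\}$. This means that $\arcsin(2F-1)$ is affine on that interval, which characterizes the cosine law.

The second inequality follows from $v_A=\mathbb E\sigma_1^2\,C(F^{-1})$, $v_R=\frac M{M-1}(\mathbb E\sigma_1)^2K(F^{-1})$ and Lemma 3.2(a).

Stirling's formula gives $c_i=1-\frac1{4i}+O(i^{-2})$. Hence $\kappa_M^2=1-\frac{\log M}M+O(1/M)$, which bounds the infimum from below. For the matching bound, take cosine noise and $\phi_k(t)=t$. Then $g(u)=\arcsin(2u-1)$ has $\mathcal E(g)=1$. Lemma 3.2(b) gives $w=1-O(1/M)$, and $\mathrm{eff}=\kappa_M^2/w$. ∎

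## Appendix D. Proof of Theorem 5.1

For logistic noise, $\psi(u)=2u-1$. Lemmas 3.1 and 3.3 give $d_R/d_A=M/(M+1)$. Moreover $w\le M/(M+1)$, with equality when $\phi_k=F$. This proves (a).

### D.1 Three relations

For nonconstant nondecreasing $g$, put
$$x:=\frac{D(g,\psi)}{C(g,\psi)},\quad y:=\frac{D(g)}{C(g)},\quad \rho:=\frac{C(g,\psi)}{\sqrt{C(g)}},\quad \tau:=\frac{C(g)}{C(g,\psi)},\quad \delta:=D(\psi).$$
Then $x,y\in[0,1)$ and $Q=(1-x)^2/(1-y)$. We claim that
$$1-Q=\frac{2x-y-x^2}{1-y},\qquad 2x-y=\frac{\tau^2\delta-D(g-\tau\psi)}{C(g)},\tag{4}$$
$$1-Q\le\delta/\rho^2,\tag{5}$$
$$\rho^2Q\ge\min_{1\le i<M}\frac{B_i^2}{i(M-i)}.\tag{6}$$
The identities (4) follow by expansion. For (5), normalize $C(g)=1$ and apply Cauchy–Schwarz twice:
$$\rho=K(g,\psi)+D(g,\psi)\le\sqrt{(1-y)\rho^2Q}+\sqrt{y\delta}\le\sqrt{\rho^2Q+\delta}.$$
For (6), let $s_i=\mathbb Eg(U_{(i+1)})-\mathbb Eg(U_{(i)})\ge0$. We have $\rho^2Q=K(g,\psi)^2/K(g)$ and $K(g,\psi)=\frac1M\sum s_iB_i$. The triangle inequality for standard deviations gives $\sqrt{K(g)}\le\frac1M\sum s_i\sqrt{i(M-i)}$, and (6) follows.

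By Lemma 3.3, $L_M$ differs from $1-\inf Q$ by at most $1/(M-1)$. It therefore suffices to prove (b) and (c) for $1-\inf Q$.

### D.2 Gaussian noise

Here $\psi=\Phi^{-1}$ and $\psi'=1/I$, and $I$ is concave and symmetric about $1/2$. The function $\ell(u):=I(u)/u$ is decreasing, with $\ell(u)^2\sim2\log(1/u)$ as $u\to0$.

For continuous nondecreasing $g$, let $g_b^{\rm in}$ be $g$ clipped to $[g(b),g(1-b)]$, and let $g_b^{\rm out}:=g-g_b^{\rm in}$. We have
$$\|\psi_b^{\rm out}\|_2^2\le C(\psi_b^{\rm out},\psi)=2b,\qquad \mathcal E(\psi_b^{\rm in})=\int_b^{1-b}\frac{u(1-u)}{I(u)^2}\,du\sim\log\log\frac1b\quad(b\to0).$$

We will use the known estimate
$$M\delta\sim\log\log M\tag{7}$$
(see [BvZ78, BF20]), and we include a short proof. The upper bound follows from the preceding display with $b=1/M$ and Lemma 3.2(b). For the lower bound, integration by parts gives
$$\operatorname{Cov}(U_{(i)},\psi(U_{(i)}))=\operatorname{Var}(U_{(i)})\,\mathbb E\psi'(V_i),\qquad V_i\sim\mathrm{Beta}(i+1,M-i+2).$$
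By Cauchy–Schwarz and the convexity of $1/I$,
$$\operatorname{Var}\psi(U_{(i)})\ge\operatorname{Var}(U_{(i)})\,I\Big(\frac{i+1}{M+3}\Big)^{-2}=\frac{1+o(1)}{2i\log(M/i)},$$
uniformly for $\log M\le i\le M/\log M$. Summing over this range and its mirror image proves (7).

**Upper bound on the loss.** Fix $\beta>8/z^2$. Suppose that for infinitely many $M$ there is a nondecreasing Lipschitz $g$ with $C(g)=1$ and $1-Q(g)>(\log M)^\beta/M$. Write $\ell:=\ell(\rho^2)$. By (5) and (7),
$$\rho\to0,\qquad \ell^2\ge(2\beta-o(1))\log\log M.\tag{8}$$

*Step 1: $\rho$ is not too small.* For $i\le M/2$, the number $B_i=B_{M-i}$ is the expected sum of the $i$ largest of $M$ standard Gaussians. Taking the maximum in each of $i$ disjoint groups of size $\lfloor M/i\rfloor$ gives $B_i\ge c\,i\sqrt{\log(M/i)}$ for an absolute $c>0$. Since $Q<1$, (6) yields $\rho^2\ge c'\log M/M$. Hence $\delta/\rho^2\to0$.

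*Step 2: the variance of $g$ lies near the endpoints.* Clip $g$ at $b=\rho^2$. Using $\int I\,dg=\rho$, and splitting the maximum below at $u=\rho$, we get
$$\sqrt{C(g_b^{\rm in})}\le\int_b^{1-b}\sqrt{u(1-u)}\,dg\le\max_{b\le u\le1/2}\frac{\rho}{\sqrt u\,\ell(u)}\le\max\Big\{\frac1{\ell(\rho)},\frac{\sqrt\rho}{\ell(1/2)}\Big\}\to0.$$
So $q:=g_b^{\rm out}$ has $\|q\|_2\ge1-o(1)$. On the other hand,
$$\|q\|_1=\int_0^bu\,dg+\int_{1-b}^1(1-u)\,dg\le\rho/\ell.$$

*Step 3: the Carlen–Loss argument.* Put $v:=2\rho^2/\ell^2$. Eventually $v<b$, so $P_vg=P_vq$. On each half of $(0,1)$, the function $q$ has constant sign and $|q|$ is nonincreasing in the distance from the endpoint. Therefore $q-P_vq$ has $L^1$ norm $\|q\|_1$ and supremum norm at most $\|q\|_1/v$. This gives $\|q-P_vq\|_2^2\le\|q\|_1^2/v\le\frac12$, and so
$$\|P_vg\|_2^2\ge\tfrac12-o(1).$$
Since $\tau=1/\rho$ and $P_v\psi=P_v\psi_v^{\rm out}$, we also have $\|\tau P_v\psi\|_2\le\sqrt{2v}/\rho=2/\ell\to0$.

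Finally, (4) and $Q<1$ give $D(g-\tau\psi)<\delta/\rho^2$. Lemma 3.2(d), applied to $g-\tau\psi$, now yields
$$\frac12-o(1)\le\frac\delta{\rho^2}+\frac{8M\delta}{z^2\ell^2(1-v)}\le\frac4{z^2\beta}+o(1).$$
The last step uses Step 1, (7) and (8). This contradicts $\beta>8/z^2$.

**Lower bound on the loss.** Fix $0<\beta<8/z^2$. Put $v:=(\log M)^{-\beta}$ and $\ell:=\ell(v)$, so that $\ell^2\sim2\beta\log\log M$. Let
$$G(s):=1-J_0(z\sqrt s)/J_0(z)\quad(0\le s\le1),\qquad G(s):=0\quad(s>1).$$
This function is Lipschitz and nonincreasing. From $J_1(z)=0$ we get $\int G=1$, $\int G^2=2$ and $\int sG'(s)^2ds=z^2/4$. Take
$$g:=g_0+\tfrac2\ell\,\psi_v^{\rm out},\qquad g_0(u):=-G(u/v).$$
Then $C(g_0)\sim2v$ and $\mathcal E(g_0)\le z^2/4$. By dominated convergence,
$$C(g_0,\psi)=v\int_0^1s\,\ell(vs)\,|G'(s)|\,ds\sim v\ell.$$
The second summand of $g$ has squared norm at most $8v/\ell^2$, and its covariance with $\psi$ is $4v/\ell$. Hence
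$$C(g)\sim2v,\qquad\tau\sim2/\ell,\qquad M\tau^2\delta\to2/\beta.$$

Now write
$$g-\tau\psi=g_0-\tfrac2\ell\,\psi_v^{\rm in}+\big(\tfrac2\ell-\tau\big)\psi.$$
The last two terms are $o(1)$ in the seminorm $\sqrt{MD(\cdot)}$, because $\mathcal E(\psi_v^{\rm in})=o(\ell^2)$ and $M\delta=O(\ell^2)$. So $MD(g-\tau\psi)\le z^2/4+o(1)$, and (4) gives
$$2x-y\ge\frac{2/\beta-z^2/4-o(1)}{2Mv}.$$
The numerator has a positive limit. The same estimates give $D(g)=O(1/M)$, and hence $x\le\tau\sqrt{D(g)\delta}/C(g)=O(1/(Mv))$. Thus $x^2$ is negligible in (4), and $1-Q\ge c_\beta(\log M)^\beta/M$ for some $c_\beta>0$ and all large $M$. This proves (b). ∎

### D.3 Gumbel noise

Here $I(u)=u\log(1/u)\ge u(1-u)$ and $\psi(u)=1+\log u$. Let $H_i$ be the harmonic numbers. Since $\mathbb E\log U_{(l)}=H_{l-1}-H_M$, we have $B_i=i(H_M-H_i)$, and we use this formula for $i=0,M$ as well. For nondecreasing $g$,
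$$D(g,\psi)=\int\Delta\,dg,\qquad\Delta(u):=D(\mathbf 1_{(u,1)},\psi)=I(u)-\tfrac1M\mathbb EB_{\mathrm{Bin}(M,u)}.$$
The subtracted term equals $u\,\mathbb E[H_M-H_{N+1}]$, where $N\sim\mathrm{Bin}(M-1,u)$. The binomial identities
$$\mathbb E\frac1{N+1}=\frac{1-(1-u)^M}{Mu},\qquad\mathbb E[H_{M-1}-H_N]=\sum_{k=1}^{M-1}\frac{(1-u)^k}k$$
give
$$\Delta(u)=u\sum_{k\ge M}\frac{(1-u)^k}k+\frac{1-u-(1-u)^M}M.$$
Consequently,
$$\frac{1-u-e^{-Mu}}M\le\Delta(u)\le\frac{1-u}M,\qquad\text{and}\qquad\Delta(u)\le u\Big(2+\log\frac1{Mu}\Big)\ \text{ if }u\le\frac1M.\tag{9}$$
For the first upper bound, use $1/k\le1/M$ in the series. For the second, split the series at $k=1/u$.

**Upper bound on the loss.** Let $g$ be nondecreasing and Lipschitz with $C(g)=1$. We may assume that $Q<1-1/M$. Since $B_i\ge i(M-i)/M$, (6) gives $M\rho^2>1$.

We first bound $y$ from below. We have $\|g-\int g\|_1\le2\int u(1-u)\,dg\le2\rho$, so $\hat g_r^2\le4\rho^2(2r+1)$ for $r\ge1$. Let $k\ge0$ be the largest integer with $8\rho^2k(k+2)\le1$. Then $\sum_{r>k}\hat g_r^2\ge\frac12$ and $(k+1)(k+2)\ge1/(12\rho^2)$. By Lemma 3.2(b),
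$$y\ge\frac1{2(1+12M\rho^2)}\ge\frac1{26M\rho^2}.\tag{10}$$

Fix $\eta\in(0,\frac12)$ with $\omega:=\int_0^\eta(1+\log\frac1s)^2ds\le10^{-3}$. Put $b:=\eta/M$ and $\epsilon:=(2+\log\frac1\eta)/\log M$. Then $\Delta\le\epsilon I$ on $[b,1)$. On $[b,1/M]$ this is immediate from (9). On $[1/M,1)$ it follows from (9) because $I(u)/(1-u)$ is increasing.

To treat $(0,b)$, let $q:=\min\{g-g(b),0\}$. Both $q$ and $g-q$ are nondecreasing, so $y\ge D(q)$. Lemma 3.2(c) and Cauchy–Schwarz give $D(q)\ge(1-\eta)\|q\|_2^2$. Using (9), integration by parts, Cauchy–Schwarz and (10),
$$\int_0^b\Delta\,dg\le\int_0^b|q(u)|\Big(1+\log\frac1{Mu}\Big)du\le\sqrt{\frac{2y\omega}M}\le\rho y\sqrt{52\omega}\le\frac{\rho y}4.$$
Thus $x\le\epsilon+y/4$. Once $\epsilon\le1/4$, we conclude that
$$Q\ge\frac{1-2\epsilon-y/2}{1-y}\ge1-2\epsilon.$$

**Lower bound on the loss.** For large $M$, put $b:=e^{14}/M$ and $v:=b\log M$. Take $g:=g_0+g_1/4$, where
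$$g_0(u):=\Big(1-\frac{1-u}v\Big)_+,\qquad g_1(u):=\min\{\log(u/b),0\}.$$
Direct integration gives $C(g_0)\sim v/3$, $\|g_1\|_2^2=2b$, $C(g_0,\psi)\sim v/2$ and $C(g_1,\psi)\sim v$. So $C(g)\sim v/3$ and $C(g,\psi)\sim3v/4$.

Let $T:=MD(g_1,\psi)=M\int_0^b\Delta(u)\,du/u$. By (9), $13\le T\le17$ for large $M$. Since $D$ is nonnegative on pairs of nondecreasing functions, $MD(g,\psi)\ge T/4$ and $MD(g_1)\le T$. Together with $\mathcal E(g_0)\le\frac12$, the latter gives $MD(g)\le1+T/8$. Hence
$$x\ge\frac{T/3-o(1)}{Mv},\qquad y\le\frac{3+3T/8+o(1)}{Mv}.$$
As $Q=(1-x)^2/(1-y)$ decreases in $x$ and increases in $y$,
$$1-Q\ge\frac{7T/24-3-o(1)}{Mv}\ge\frac1{2e^{14}\log M}$$
for large $M$. This proves (c). ∎

## Appendix E. Proof of Proposition 7.1 and Proposition 7.2

The statistic in Proposition 7.1 equals $n(M-1)|\Pi R_0|^2/|\Pi\hat a|^2=n|\Pi R_0|^2/(v_R+o_{\mathbb P}(1))$. Likewise, $M-1$ times the $F$-statistic equals $n|\Pi A|^2/(v_A+o_{\mathbb P}(1))$. Theorem 2.1 gives both limits, and the ratio of their noncentralities is (1). ∎

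The first claim of Proposition 7.2 follows from Theorem 5.1(c), because negating all ratings negates $A$ and $R_0$.

For the second claim, the two noise laws have $\psi_1(u)=1+\log u$ and $\psi_2(u)=-1-\log(1-u)$. Both have variance $1$, and $C(\psi_1,\psi_2)=\pi^2/6-1$. Let $J$ be the rank of $U$ in a uniform sample of size $M$ containing it. By (3) and the formula for $B_i$ in Lemma 3.3, under noise law $l$,
$$\frac{d(\alpha)^2}{v(\alpha)}=\frac M{M-1}\operatorname{Corr}(\alpha_J,\psi_l(U))^2.$$
This does not depend on the scales. Meanwhile, deterministic scales with $g\to\psi_l$ in $L^2$ make $d_A^2/v_A\to1$. The sum of the two squared correlations is at most the largest eigenvalue of the Gram matrix of $\psi_1,\psi_2$, which is $\pi^2/6$. So one of them is at most $\pi^2/12$. ∎
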